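# Prospective Learning Beyond Finite Families: Compactness in Place of Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

A prospective learner observes a stochastic process up to time $t$ and commits to predictors for all later times. De Silva et al. proved that prospective empirical risk minimization (ERM) reaches the Bayes risk under three assumptions: the family of processes is finite, the hypothesis classes are consistent, and the empirical losses concentrate uniformly. We average their objective over several time windows. The resulting ERM is a strong prospective learner, with no further assumption, for every compact family on countable alphabets and for every finite family on general spaces. It tolerates adversarial bursts on which the original ERM fails. We then determine the minimax excess risk of every separable family, exactly and at every sample size. It equals the largest Bayes regret of a finite mixture, and a deterministic learner attains it. This gives a necessary and sufficient condition for strong prospective learnability of separable families. Separability cannot be dropped.

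## 1 Introduction

A learner that plans for a changing world needs a model of how the world may change. In prospective learning [1], this model is a family $\mathcal Z$ of stochastic processes. The learner must approach the best achievable long-run loss, uniformly over the family. The main theorem of [1] guarantees this for finite families, under a consistency and a concentration assumption. That paper asks which kinds of processes are learnable in general.

**Why go beyond finite families?** Even a coin of unknown bias is an uncountable family. And once the family is infinite, uniform concentration becomes a serious restriction. Suppose that a sensor malfunctions once, for a limited period that starts at an unknown time. This has no effect on any long-run loss. Yet at every time $t$, some member of the family has most of its past corrupted, and ERM can be misled. The remedy is to consult several time scales, since one malfunction cannot spoil them all.

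### Contributions

- Section 4 introduces multi-window prospective ERM. Theorem 1 gives a finite-sample bound that contains the main theorem of [1]. It also proves strong learning under a compactness condition, which replaces both finiteness and concentration.
- Theorem 2 verifies this condition, together with consistency, for broad classes of families. Proposition 2 gives two senses in which compactness is necessary.
- Section 5 finds the exact minimax excess risk of every separable family, and so characterizes strong learnability for these families (Theorem 3). It also gives an explicit rate for all finite families and a counterexample without separability.

All proofs that are not given in place appear in the appendices.

## 2 The prospective learning problem

We use the model of [1], with measurability made explicit.

**Data.** The input and output spaces $\mathcal X,\mathcal Y$ are standard Borel. We identify a process $Z=(Z_s)_{s\ge1}$, $Z_s=(X_s,Y_s)$, with its law $P$. A family $\mathcal Z$ is a nonempty set of laws, and $\operatorname{co}\mathcal Z$ is the set of its finite mixtures.

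**Hypotheses, rules and learners.** A hypothesis is a sequence $h=(h_s)$ of measurable maps $\mathcal X\to\mathcal Y$. A *rule at time $t$* assigns a hypothesis to each $z_{\le t}$. Formally, it is a sequence of jointly measurable maps $A_s(z_{\le t},x)\in\mathcal Y$. Let $\mathcal A_t$ be the set of these rules. Then $\mathcal A_0$ is the set of hypotheses, and $\mathcal A_t\subseteq\mathcal A_{t+1}$. A learner is a sequence $\hat A^{(t)}\in\mathcal A_t$.

**Loss and risk.** Fix a measurable loss $\ell:\mathbb N\times\mathcal Y\times\mathcal Y\to[0,1]$. For $A\in\mathcal A_t$, define the random variables
$$
\ell_s(A)=\ell\big(s,A_s(Z_{\le t},X_s),Y_s\big),\qquad e_m(A)=\frac1m\sum_{s\le m}\ell_s(A),\qquad \bar\ell(A)=\limsup_m e_m(A).
$$
The last is the future loss of [1], because finitely many terms do not affect it. The prospective risk and the Bayes risk are
$$
R_t(A)=\mathbb E_P[\bar\ell(A)\mid Z_{\le t}],\qquad R_t^*=\operatorname*{ess\,inf}_{A\in\mathcal A_t}R_t(A).
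$$

Put $r_t(P)=\inf_{A\in\mathcal A_t}\mathbb E_P\bar\ell(A)$. This decreases to a limit $r_\infty(P)$. Two rules can be spliced along any event in $\sigma(Z_{\le t})$, so the variables $R_t(A)$ are closed under pairwise minima. Hence $\mathbb E_PR_t^*=r_t(P)$, and the *excess risk* is
$$
\Delta_t(A,P)=\mathbb E_P[R_t(A)-R_t^*]=\mathbb E_P\bar\ell(A)-r_t(P).
$$

**Definition 1 (Strong prospective learner [1]).** A learner is *strong* for $\mathcal Z$ if for all $\epsilon,\delta>0$ there is a time $t'$ such that $P[R_t(\hat A^{(t)})-R_t^*<\epsilon]\ge1-\delta$ for all $t>t'$ and $P\in\mathcal Z$.

Since $0\le R_t-R_t^*\le1$, this is equivalent to $\sup_{P\in\mathcal Z}\Delta_t(\hat A^{(t)},P)\to0$.

**Distance between processes.** Let $\bar d(z,z')=\limsup_m\frac1m\#\{s\le m:z_s\ne z'_s\}$. In the spirit of Ornstein's distance [14], set
$$
d_t(P,Q)=\inf\big\{\Pr(Z_{\le t}\ne Z'_{\le t})+\mathbb E\,\bar d(Z,Z')\big\},
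$$
where the infimum is over couplings of $Z\sim P$ and $Z'\sim Q$. Gluing couplings gives the triangle inequality. The words *compact* and *separable*, applied to a family, refer to the metric $\sum_t2^{-t}d_t$.

A rule in $\mathcal A_t$ selects the same hypothesis on two paths that agree up to time $t$. Therefore, for $A\in\mathcal A_t$,
$$
|\mathbb E_P\bar\ell(A)-\mathbb E_Q\bar\ell(A)|\le d_t(P,Q),\qquad |r_t(P)-r_t(Q)|\le d_t(P,Q).\tag{1}
$$

### 2.1 Some illustrative families

**Example 1 (Finite and dominated families).** Finite families are compact, and countable families are separable. A family dominated by a probability measure $\mu$ is also separable, because $L^1(\mu)$ is separable and $d_t$ is at most twice the total variation distance.

**Example 2 (Hidden Markov processes).** Fix finite alphabets, an integer $K$ and $\eta\in(0,1]$. Consider all hidden Markov processes with $K$ states whose nonzero transition probabilities are at least $\eta$. The initial and emission laws are arbitrary, and the chain may be periodic or reducible. This family is compact (Appendix A). It contains all independent processes of period at most $K$. Taking a countable union shows that the family of all finite-state hidden Markov processes is separable.

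**Example 3 (Adversarial bursts).** Fix a family $\mathcal Z$, an integer $N$ and any function $g:\mathbb N\to\mathbb N$. An adversary sees an entire path drawn from some $P\in\mathcal Z$. It chooses times $n_1,\dots,n_N$ and overwrites the data on the intervals $[n_j,g(n_j)]$ in any measurable, possibly random, way. Let $\mathcal Z^{N,g}$ be the family of resulting laws. With $g(n)=2^n$, one burst can corrupt all but about $\log_2t$ of the first $t$ samples.

## 3 How are these results related to earlier work?

**Prospective ERM.** Theorem 1 of [1] concerns a finite family and nested hypothesis classes $\mathcal H_t$. It assumes, for each $P$ in the family and some $u_t\le t$ with $u_t\to\infty$,
$$
a_t(P):=\mathbb E_P\Big[\inf_{h\in\mathcal H_t}R_t(h)-R_t^*\Big]\to0,\tag{a}
$$
$$
\mathbb E_P\sup_{h\in\mathcal H_t}\Big|\bar\ell(h)-\max_{u_t\le m\le t}e_m(h)\Big|\le\gamma_t\to0.\tag{b}
$$
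It concludes that minimizing $\max_{u_{i_t}\le m\le t}e_m(h)$ over $\mathcal H_{i_t}$ is a strong learner, for a suitable sequence $i_t$. Theorem 2 of [1] shows that, for a finite family, a countable class satisfying (a) suffices. Bai et al. [2] develop algorithms in this framework. The extension to control [3] keeps versions of both assumptions and gives asymptotic guarantees.

**Learning from general processes.** Hanneke [4] characterizes the input processes under which every fixed target function can be learned. Estimating a limsup by a maximum over a window comes from that work. Dawid and Tewari [5] treat all processes, using a regret averaged over the observed time steps.

**Merging of opinions.** For a countable family, Bayesian and minimum description length forecasts of the entire future converge in total variation [6, 7]. It follows that *some* learner is strong for each finite family, and we do not claim that fact as new. The merging theorem needs a dominating measure, which the family of all coins already lacks.

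**Testing and minimax theory.** Ryabko [8] obtains uniformly consistent tests for stationary ergodic processes from a condition on weak closures. Our compactness condition is related to his, but we do not assume stationarity. Using convex combinations to obtain uniform convergence is the idea behind Mazur's lemma.

Classical minimax theorems [10, 11] use randomized decisions, compactness and semicontinuity. A limsup of averages is not lower semicontinuous under pointwise convergence of predictors. Ryabko [9] discusses this obstacle for sequential prediction with log loss, and proves there that the minimax value is attained. We overcome it for prospective risk by adapting two familiar devices. One is time-sharing, as in repeated games [12]. The other is the concatenation used to prove that Besicovitch spaces are complete [13].

## 4 Multi-window prospective ERM

We first show that the original learner and its assumptions do not extend to compact families.

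**Proposition 1.** *There are a compact family of deterministic binary sequences and two hypotheses $h^0,h^1$, one of which has zero future loss on each sequence, with the following properties. No choice of $\mathcal H_t$ and $u_t$ satisfies both (a) and (b). Moreover, minimizing $\max_{u_t\le m\le t}e_m$ over $\{h^0,h^1\}$ is not a strong learner for any $u_t$.*

Let $\mathcal W_t$ be the set of *windows* $w=[u,v]$ with integers $1\le u\le v\le t$. Write $e_w(A)=\max_{m\in w}e_m(A)$.

**Definition 2 (Multi-window prospective ERM).** Given candidates $\mathcal G\subseteq\mathcal A_t$ and a probability vector $\lambda$ on $\mathcal W_t$, return
$$
\hat A\in\operatorname*{arg\,min}_{A\in\mathcal G}\ \sum_{w\in\mathcal W_t}\lambda_w\,e_w(A).\tag{2}
$$

The candidates may be ordinary hypotheses, or hypotheses fitted on an initial segment of the data. Prospective ERM is the case where $\lambda$ is a point mass on $[u,t]$. For finite $\mathcal G$ we break ties by least index. When $\mathcal G$ in (2) is infinite we assume, as is implicit in [1], that a measurable minimizer exists and that suprema and infima over $\mathcal G$ are measurable.

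Now let $\mathcal G=\{A^1,A^2,\dots\}$ be a countable set of rules. Its *loss record* is
$$
\Xi=\Big((\ell_s(A^i))_{i,s},\ (\bar\ell(A^i))_i,\ \inf_i\bar\ell(A^i)\Big).
$$
This is a random point of a countable product $\mathsf K$ of copies of $[0,1]$, which is a compact metrizable space. Call a point $((\xi_{i,s}),(\Lambda_i),\Lambda_*)$ of $\mathsf K$ *valid* if
$$
\Lambda_i=\limsup_m\frac1m\sum_{s\le m}\xi_{i,s}\ \text{ for all } i,\qquad \Lambda_*=\inf_i\Lambda_i.
$$

**Definition 3 (Precompactness and consistency).** A family $\mathcal Z$ is *$\mathcal G$-precompact* if every weak limit of laws of $\Xi$ under members of $\mathcal Z$ is concentrated on valid points. The set $\mathcal G$ is *consistent* if $\mathbb E_P\inf_{A\in\mathcal G}\bar\ell(A)\le r_\infty(P)$ for each $P\in\mathcal Z$.

Precompactness says that, in a limit of processes, the long-run losses are still given by the per-step losses. Consistency is required one process at a time. It holds for any fixed countable hypothesis class that satisfies (a). Neither condition prescribes a rate.

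**Theorem 1 (Multi-window prospective ERM is a strong prospective learner).** *Let $\mathcal Z$ be any family.*

*(i) Fix $t$ and $\mathcal G\subseteq\mathcal A_t$, and put $D_w=\sup_{A\in\mathcal G}|e_w(A)-\bar\ell(A)|$. For every $\lambda$ and $P$, the rule (2) satisfies*
$$
\mathbb E_P\Big[\bar\ell(\hat A)-\inf_{A\in\mathcal G}\bar\ell(A)\Big]\le2\sum_w\lambda_w\,\mathbb E_PD_w.\tag{3}
$$
*There is one $\lambda$ for which the right side is at most $2\bar\gamma_t$ for all $P\in\mathcal Z$, where*
$$
\bar\gamma_t=\sup_{Q\in\operatorname{co}\mathcal Z}\ \min_{w\in\mathcal W_t}\mathbb E_QD_w.
$$

*(ii) Let $\mathcal G$ be a countable set of rules, and let $\mathcal Z$ be $\mathcal G$-precompact. For all large $t$ there are nested finite sets $\mathcal G_t\subseteq\mathcal G\cap\mathcal A_t$ and weights $\lambda^{(t)}$ such that the learner (2) satisfies*
$$
\sup_{P\in\mathcal Z}\mathbb E_P\Big[\bar\ell(\hat A^{(t)})-\inf_{A\in\mathcal G}\bar\ell(A)\Big]\to0.\tag{4}
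$$
*If $\mathcal G$ is also consistent, this learner is strong. In fact, for every $\epsilon>0$,*
$$
\lim_{t'\to\infty}\ \sup_{P\in\mathcal Z}P\Big[\sup_{t\ge t'}\big(R_t(\hat A^{(t)})-R_t^*\big)\ge\epsilon\Big]=0.\tag{5}
$$

Appendix B.2 contains the proof. To recover the main theorem of [1], take $\mathcal G=\mathcal H_t$ and put all the weight on $[u_t,t]$. Then (3) gives $\Delta_t\le a_t(P)+2\gamma_t$, which proves that theorem with $i_t=t$.

Assumption (b) asks for one window that works for all processes. The quantity $\bar\gamma_t$ lets the window depend on the mixture, so $\bar\gamma_t\le\gamma_t$. The proof of part (ii) shows that precompactness forces $\bar\gamma_t\to0$ for every finite subset of $\mathcal G$. The guarantee (5) is stronger than Definition 1, because it covers all later times at once.

The next theorem shows that the assumptions of part (ii) often hold automatically.

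**Theorem 2 (Compact families are learnable).** *In each case below there is a countable consistent $\mathcal G$ for which the family is $\mathcal G$-precompact. Hence multi-window prospective ERM is a strong learner and satisfies (5).*

1. *The family is finite.*
2. *The family is compact, and some countable class of hypotheses is consistent. That class can serve as $\mathcal G$.*
3. *The family is compact, and $\mathcal X,\mathcal Y$ are countable.*
4. *The family is $\mathcal Z^{N,g}$, where $\mathcal Z$ is as in case 3 and $N,g$ are arbitrary.*

*In cases 2–4, $\mathcal G$ consists of ordinary hypotheses.*

**Remark 1 (How are the weights chosen?).** The best weights in part (i) solve a zero-sum game between windows and processes, with payoff $\mathbb E_PD_w$. Like $u_t$ in [1], they depend on the family but not on the unknown process. They can be simple. For the family in Proposition 1, equal weights on the eight windows $\{4\},\{4^2\},\dots,\{4^8\}$ give zero excess risk for all $t\ge4^8$.

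**Proposition 2 (When compactness is necessary).** *Let $\mathcal X,\mathcal Y$ be finite, and let $\mathcal Z$ be closed under weak convergence.*

*(i) For countable $\mathcal G$, the family is $\mathcal G$-precompact if and only if each of the variables $\bar\ell(A^i)$ and $\inf_i\bar\ell(A^i)$ can be approximated arbitrarily well in $L^1(P)$, uniformly over $P\in\mathcal Z$, by functions of finitely many samples.*

*(ii) Suppose that $\mathcal X$ is a single point, the loss is zero-one, and $\sup_{P\in\mathcal Z}r_t(P)\to0$. Then $\mathcal Z$ is strongly learnable if and only if it is compact.*

In the setting of (ii), therefore, multi-window prospective ERM succeeds whenever any learner does.

## 5 The exact minimax risk of prospective learning

A family can be learnable for reasons unrelated to its average past losses. For instance, $Y_1$ may announce a label that takes over after an arbitrarily long delay. We now give a criterion that covers such cases. Define
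$$
J_t(\mathcal Z)=\sup\Big\{r_t\Big(\sum_i\pi_iP_i\Big)-\sum_i\pi_i\,r_t(P_i)\Big\},\tag{6}
$$
where the supremum is over finitely many $P_i\in\mathcal Z$ and probability vectors $\pi$. The expression in braces is the Bayes regret of the prior $\pi$, that is, the cost of not being told which process was drawn.

**Theorem 3 (Minimax risk and learnability).** *Let $\mathcal Z$ be separable. For every $t$,*
$$
\min_{A\in\mathcal A_t}\ \sup_{P\in\mathcal Z}\Delta_t(A,P)=J_t(\mathcal Z).
$$
*The minimum is attained, and randomization does not lower it. Consequently, $\mathcal Z$ is strongly prospectively learnable if and only if $J_t(\mathcal Z)\to0$.*

Appendix B.5 contains the proof. We assume no convexity or continuity of the loss and no compactness of $\mathcal Y$. The infinite horizon supplies both the convexity and the compactness that the proof needs.

The theorem also controls sample complexity. The optimal learner meets the $(\epsilon,\delta)$ requirement at time $t$ if $J_t\le\epsilon\delta$, and no learner meets it if $J_t>\epsilon+\delta$. By (6), the minimax risk of a separable family is the supremum of the minimax risks of its finite subfamilies.

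For finite families, $J_t$ has an explicit bound. Let $\alpha_t(P,Q)=\int\sqrt{dP_{\le t}\,dQ_{\le t}}$ be the Hellinger affinity between the laws of $Z_{\le t}$. Let $\alpha_\infty(P,Q)$ be the affinity between the laws of the whole path.

**Proposition 3 (A rate for every finite family).** *If $\mathcal Z$ is finite, then*
$$
J_t(\mathcal Z)^2\le8\max_{P\in\mathcal Z}\sum_{Q\in\mathcal Z}\big(\alpha_t(P,Q)-\alpha_\infty(P,Q)\big)\longrightarrow0.
$$
*The rule that acts optimally for a maximum likelihood member of $\mathcal Z$ satisfies this bound.*

**Proposition 4 (Separability cannot be dropped).** *There is an uncountable family of deterministic processes with binary inputs and labels such that $J_t=0$ for all $t$, but a subfamily is strongly learnable if and only if it is countable.*

**Remark 2 (What holds without separability?).** A less explicit formula is available for every family, provided $\mathcal X$ is countable, $\mathcal Y$ is finite and predictions may be randomized. Let a rule $A$ output distributions over labels and incur the mean loss at each step. Put $F_{P,u}(A)=\mathbb E_P\sup_{m\ge u}e_m(A)-r_t(P)$. Then
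$$
\inf_A\sup_P\Delta_t(A,P)=\inf_{u:\mathcal Z\to\mathbb N}\ \sup_\pi\ \inf_A\sum_P\pi_PF_{P,u(P)}(A),
$$
where $\pi$ ranges over finitely supported priors. Indeed, $\Delta_t(A,P)=\inf_uF_{P,u}(A)$, so the left side equals $\inf_{u(\cdot)}\inf_A\sup_PF_{P,u(P)}(A)$. The rules form a countable product of simplices, which is compact and convex. Each $F_{P,u}$ is convex, and is lower semicontinuous by Fatou's lemma. The minimax theorem stated in Appendix B gives the formula.

## 6 Discussion

Finiteness and uniform concentration can both be replaced by compactness, at the price of averaging the ERM objective over time scales. For separable families, learnability and the best possible rate are determined by the Bayes risks of finite mixtures.

These results are statistical. We do not give efficient algorithms for the weights or for the minimax rule, and we do not claim that multi-window ERM attains the rate $J_t$. We also treat only the long-run average loss, for processes that do not react to the predictions. Discounted losses and control would need different arguments.

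## A Compactness of the hidden Markov family

The parameter set in Example 2 is compact, and the zero pattern of the transition matrix is locally constant on it. It suffices to show that the law is continuous in the parameter for each $d_t$.

Fix a parameter. Take a second one with the same zero pattern, whose initial, transition and emission laws are within $\delta$ of the first in total variation. Couple the initial states maximally. Couple transitions and emissions maximally while the hidden states agree, and independently otherwise.

For $n\ge t$, let $E$ be the event that states and emissions agree through time $n$ and that the state at time $n$ is recurrent. Then $\Pr(E^c)\le2n\delta+\epsilon_n$. Here $\epsilon_n\to0$ is the probability that the first chain is in a transient state at time $n$.

On $E$, the two chains occupy the same cyclic subclass of the same recurrent class at every later time. There is an integer $q$, depending only on the zero pattern, such that any two states in one cyclic subclass lead to a common state in exactly $q$ steps. A spell of disagreement therefore ends within the next $q$ steps with probability at least $\eta^{2q}$. A spell starts at a given step with probability at most $\delta$. Summing over the start of the current spell and adding the emission error gives
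$$
\Pr(E,\ Z_s\ne Z'_s)\le\delta(1+q\eta^{-2q})\quad\text{for all }s.
$$

The coupled states and emissions form a finite Markov chain, so the frequency of disagreement converges almost surely. By bounded convergence,
$$
d_t\le2(2n\delta+\epsilon_n)+\delta(1+q\eta^{-2q}).
$$
Let $\delta\to0$ and then $n\to\infty$. ∎

## B Proofs

We use the minimax theorem in the following form [11]. If $(F_i)_{i\in I}$ are real-valued, convex, lower semicontinuous functions on a nonempty compact convex set, then
$$
\min_x\sup_iF_i(x)=\sup_\pi\min_x\sum_i\pi_iF_i(x),
$$
where $\pi$ ranges over finitely supported probability vectors on $I$.

### B.1 Proof of Proposition 1 and Remark 1

Let $\mathcal X$ be a single point, and use the zero-one loss on $\{0,1\}$. For $b\in\{0,1\}$, let $h^b_s=b$ for even $s$ and $h^b_s=0$ for odd $s$. For $n\ge1$, obtain $y^{b,n}$ from $h^b$ by flipping the labels at times $n<s\le4n$. Put $y^{b,\infty}=h^b$.

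We have $d_t(y^{b,n},y^{b,\infty})=0$ for $n\ge t$. So the family consists of two convergent sequences and their limits, and it is compact. On $y^{b,n}$, the hypothesis $h^b$ has future loss $0$ and $h^{1-b}$ has future loss $1/2$.

Suppose that (a) holds, and let $t=4n$. Some $h\in\mathcal H_t$ has future loss $o(1)$ on $y^{0,\infty}$, and hence also on $y^{0,n}$. These two sequences differ at $3n$ of the first $4n$ times, so $e_t(h)\ge3/8$ on one of them. Thus $\gamma_t\ge3/8-o(1)$, and (b) fails.

Next consider $y^{0,n}$ at time $t=4n$, with $n\ge2$. Here $e_t(h^0)=3/4$. On the other hand, $e_m(h^1)\le1/2$ for $m\le n$, and $e_m(h^1)\le(m+1)/(2m)\le2/3$ for $n<m\le t$. Every window $[u,t]$ therefore selects $h^1$, whose excess risk is $1/2$.

For Remark 1, consider $y^{b,n}$. The averages $e_{4^j}(h^b)$ vanish when $4^j\le n$. The next one is at most $3/4$, and the later ones are less than $3/4,3/16,\dots$ in turn. Hence $\sum_{j=1}^8e_{4^j}(h^b)<7/4$. Since $e_m(h^0)+e_m(h^1)\ge1/2$ for even $m$, the corresponding sum for $h^{1-b}$ exceeds $9/4$. So (2) selects $h^b$. ∎

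### B.2 Proof of Theorem 1

**Part (i).** For every $A\in\mathcal G$, the objective in (2) is within $\sum_w\lambda_wD_w$ of $\bar\ell(A)$. Hence
$$
\bar\ell(\hat A)\le\inf_{A\in\mathcal G}\bar\ell(A)+2\sum_w\lambda_wD_w
$$
on every path, which gives (3). The minimax theorem, applied on the simplex over $\mathcal W_t$, gives $\min_\lambda\sup_{P}\sum_w\lambda_w\mathbb E_PD_w=\bar\gamma_t$.

**Part (ii).** *Step 1: a compact set of mixtures.* Let $\mathsf M$ be the weak closure of the set of laws of $\Xi$ under members of $\mathcal Z$. It is compact and metrizable. By assumption, each of its elements gives mass one to the Borel set of valid points.

Let $\mathsf B$ be the set of measures $\int\nu\,\Pi(d\nu)$, where $\Pi$ is a Borel probability measure on $\mathsf M$. The map from $\Pi$ to this mixture is weakly continuous, so $\mathsf B$ is compact. Every element of $\mathsf B$ is concentrated on valid points. Also, $\mathsf B$ contains the law of $\Xi$ under every $Q\in\operatorname{co}\mathcal Z$.

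*Step 2: finitely many candidates suffice.* The functions
$$
\nu\mapsto\int\Big(\min_{i\le n}\Lambda_i-\Lambda_*\Big)\,d\nu
$$
are continuous on $\mathsf B$ and decrease to zero as $n\to\infty$. By Dini's theorem, they converge uniformly. So there are increasing integers $n_k$ with
$$
\sup_{P\in\mathcal Z}\mathbb E_P\Big[\min_{i\le n_k}\bar\ell(A^i)-\inf_i\bar\ell(A^i)\Big]\le\tfrac12\,4^{-k}.\tag{7}
$$

*Step 3: finitely many windows suffice.* Fix $k$ and use the candidates $A^1,\dots,A^{n_k}$. Then $D_w$ is the following continuous function of the loss record:
$$
D_w=\max_{i\le n_k}\Big|\max_{m\in w}\frac1m\sum_{s\le m}\xi_{i,s}-\Lambda_i\Big|.
$$
At every valid point, $\lim_{u\to\infty}\lim_{v\to\infty}D_{[u,v]}=0$. By bounded convergence, the continuous functions $\nu\mapsto\min_{w\in\mathcal W_t}\int D_w\,d\nu$ decrease to zero on $\mathsf B$ as $t\to\infty$. Dini's theorem now gives $\bar\gamma_t\to0$ for these candidates.

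*Step 4: the learner.* Choose increasing times $t_k$ such that $A^1,\dots,A^{n_k}\in\mathcal A_{t_k}$ and $\bar\gamma_{t_k}\le\frac14 4^{-k}$ for these candidates. Let $B^k\in\mathcal A_{t_k}$ be the rule given by part (i). Use the same candidates and weights throughout $t_k\le t<t_{k+1}$, so that $\hat A^{(t)}=B^k$. Before time $t_1$ the output is arbitrary. By part (i) and (7),
$$
\sup_{P\in\mathcal Z}\mathbb E_P\Big[\bar\ell(B^k)-\inf_i\bar\ell(A^i)\Big]\le4^{-k}.
$$
This proves (4). If $\mathcal G$ is consistent, then $\Delta_t(B^k,P)\le4^{-k}$ for all $t\ge t_k$, because $r_t\ge r_\infty$. So the learner is strong.

*Step 5: all times at once.* For $A\in\mathcal A_t$ we have $\mathbb E_P[R^*_{t+1}\mid Z_{\le t}]\le R_t(A)$. Hence $R_t^*$ is a supermartingale. It follows that $R_t(B^k)-R_t^*$, for $t\ge t_k$, is a nonnegative submartingale whose means are at most $4^{-k}$. By Doob's inequality, its supremum exceeds $2^{-k}$ with probability at most $2^{-k}$. A union bound over $k\ge k_0$, followed by $k_0\to\infty$, proves (5). ∎

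### B.3 Proof of Theorem 2

**Case 1.** For each $P\in\mathcal Z$ and each $n$, choose a rule $A$ with $\mathbb E_P\bar\ell(A)\le r_\infty(P)+1/n$. These rules form a countable consistent set. A finite set of laws is closed, so precompactness is automatic.

**Case 2.** Any sequence in $\mathcal Z$ has a subsequence $P_n$ converging to some $P\in\mathcal Z$. Couple $P_n$ and $P$ nearly optimally for $d_t$. The coordinates $\ell_s(h)$ with $s\le t$ agree on the event $Z_{\le t}=Z'_{\le t}$. All the coordinates $\bar\ell(h)$, and hence their infimum, differ by at most $\bar d(Z,Z')$. Since $t$ is arbitrary, the law of $\Xi$ under $P_n$ converges weakly to its law under $P$. That law is concentrated on valid points.

**Case 3.** Let $\{Q_j\}$ be a countable dense subset of $\mathcal Z$. For all $j,t,n$, choose $A^{j,t,n}\in\mathcal A_t$ with $\Delta_t(A^{j,t,n},Q_j)\le1/n$. Each of these rules has countably many possible outputs. Let $\mathcal G$ be the set of all these outputs. By (1),
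$$
\mathbb E_P\inf_{h\in\mathcal G}\bar\ell(h)\le\mathbb E_P\bar\ell(A^{j,t,n})\le r_t(P)+2d_t(P,Q_j)+1/n.
$$
Taking the infimum over $j,n$ and then over $t$ shows that $\mathcal G$ is consistent. Case 2 now applies.

**Case 4.** Take the class $\mathcal G$ given by case 3 for $\mathcal Z$. Let $P'$ be a corruption of $P\in\mathcal Z$. The clean and corrupted paths differ at finitely many times, so each hypothesis has the same future loss on both.

Any rule $A$ has a countable set $\mathcal H_A$ of outputs, and
$$
\mathbb E_{P'}\bar\ell(A)\ge\mathbb E_{P'}\inf_{h\in\mathcal H_A}\bar\ell(h)=\mathbb E_P\inf_{h\in\mathcal H_A}\bar\ell(h)\ge r_\infty(P).
$$
The last inequality follows from (4), applied to the family $\{P\}$ and the class $\mathcal H_A$. Thus $r_\infty(P')\ge r_\infty(P)\ge\mathbb E_{P'}\inf_{h\in\mathcal G}\bar\ell(h)$, which is consistency.

For precompactness, take a sequence of corrupted processes. Pass to a subsequence along which the clean record, the corrupted record and $(n_1,\dots,n_N)$ converge jointly in law in the compact space $\mathsf K^2\times(\mathbb N\cup\{\infty\})^N$. Regard an interval that starts at $\infty$ as empty.

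Consider the set on which the two records agree in all coordinates, except possibly the $\xi_{i,s}$ with $s\in\bigcup_j[n_j,g(n_j)]$. This set is closed, because for each $s$ the tuples whose intervals cover $s$ form a clopen set. It therefore has probability one in the limit. The limiting clean record is valid by case 2. The limiting corrupted record differs from it at only finitely many times $s$, so it is valid too. ∎

### B.4 Proof of Proposition 2

The path space is compact and $\mathcal Z$ is weakly closed. So every sequence in $\mathcal Z$ has a subsequence $P_n$ that converges weakly to some $P\in\mathcal Z$. Along it, the laws of $Z_{\le t}$ converge in total variation for each $t$.

**Part (i).** Suppose the family is precompact. At stage $k$ of Appendix B.2, the objective $\sum_w\lambda_we_w(A^i)$ approximates $\bar\ell(A^i)$ for $i\le n_k$. Its minimum over $i\le n_k$ approximates $\inf_i\bar\ell(A^i)$. Both errors are at most $4^{-k}$ in $L^1(P)$, for every $P\in\mathcal Z$.

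Conversely, suppose such approximations exist. Then every coordinate of $\Xi$ is a uniform $L^1$ limit of functions of finitely many samples. It follows that $\mathbb E_{P_n}\phi(\Xi)\to\mathbb E_P\phi(\Xi)$ for every Lipschitz function $\phi$ of finitely many coordinates. Every weak limit of record laws is therefore itself a record law.

**Part (ii).** Sufficiency is Theorem 2. For necessity, fix $t_0$ and $\epsilon>0$. Learnability and $\sup_Pr_t(P)\to0$ give $t\ge t_0$ and $A\in\mathcal A_t$ with $\mathbb E_Q\bar\ell(A)\le\epsilon$ for all $Q\in\mathcal Z$.

Couple $P_n$ and $P$ so that the first $t$ samples agree with probability tending to one. When they agree, $A$ predicts the same label sequence on both paths. Then $\bar d(Z,Z')$ is at most the sum of its two future losses. Hence
$$
\limsup_nd_{t_0}(P_n,P)\le\limsup_nd_t(P_n,P)\le2\epsilon.
$$
So $P_n\to P$ in every $d_{t_0}$, and $\mathcal Z$ is compact. ∎

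### B.5 Proof of Theorem 3

The main step shows that a single deterministic rule can match a mixture of rules, or a limit of rules.

**Lemma 1.** *Let $\mu$ be a law on paths, and let $A^1,A^2,\ldots\in\mathcal A_t$.*

*(i) For each $\theta\in[0,1]$, some $A\in\mathcal A_t$ satisfies $\bar\ell(A)\le\theta\bar\ell(A^1)+(1-\theta)\bar\ell(A^2)$, $\mu$-almost surely.*

*(ii) Some $A\in\mathcal A_t$ satisfies $\bar\ell(A)\le\limsup_n\bar\ell(A^n)$, $\mu$-almost surely.*

*Proof.* For each time $s$, let $p_s=(p_{s,j})_j$ be a finitely supported probability vector. Draw independent indices $I_s\sim p_s$, and predict with $A^{I_s}$ at time $s$. On any fixed path, the resulting losses are independent and bounded, so the strong law of large numbers applies. By Fubini's theorem, some fixed sequence of indices yields a deterministic $A\in\mathcal A_t$ with
$$
e_m(A)-\frac1m\sum_{s\le m}\sum_jp_{s,j}\,\ell_s(A^j)\to0\qquad\mu\text{-almost surely}.\tag{8}
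$$
Taking $p_s=(\theta,1-\theta,0,\dots)$ proves (i).

For (ii), an abrupt switch between two rules could raise the running average above both of their future losses. We therefore switch gradually. Choose integers $u_n$ such that
$$
\mu\Big(\sup_{m\ge u_n}e_m(A^n)>\bar\ell(A^n)+2^{-n}\Big)\le2^{-n}.\tag{9}
$$
Choose integers $T_n\ge\max(u_n,u_{n+1})$ with $\log(T_{n+1}/T_n)\ge n$. For $s\le T_1$, put all the weight on $A^1$. For $T_n\le s\le T_{n+1}$, set
$$
p_{s,n+1}=\frac{\log(s/T_n)}{\log(T_{n+1}/T_n)},\qquad p_{s,n}=1-p_{s,n+1}.
$$
These definitions agree at the endpoints. They give $s\|p_{s+1}-p_s\|_1\le2/n$ for $T_n\le s<T_{n+1}$. Summation by parts yields
$$
\Big|\frac1m\sum_{s\le m}\sum_jp_{s,j}\ell_s(A^j)-\sum_jp_{m,j}e_m(A^j)\Big|\le\frac1m\sum_{s<m}s\|p_{s+1}-p_s\|_1\to0.\tag{10}
$$
By (9) and the Borel–Cantelli lemma, almost surely, for all large $n$ and all $T_n\le m\le T_{n+1}$,
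$$
\sum_jp_{m,j}e_m(A^j)\le\max\{\bar\ell(A^n),\bar\ell(A^{n+1})\}+2^{-n}.
$$
Together with (8) and (10), this proves (ii). ∎

**Lower bound.** For every $A\in\mathcal A_t$ and every finite mixture $Q=\sum_i\pi_iP_i$,
$$
\sup_P\Delta_t(A,P)\ge\mathbb E_Q\bar\ell(A)-\sum_i\pi_ir_t(P_i)\ge r_t(Q)-\sum_i\pi_ir_t(P_i).
$$
The inequality $\mathbb E_Q\bar\ell(A)\ge r_t(Q)$ also holds for a randomized rule, by conditioning on its independent seed. So no rule has worst-case excess risk below $J_t(\mathcal Z)$.

**Upper bound.** Let $P_1,P_2,\dots$ be dense in $\mathcal Z$, with repetitions allowed. Put $\mu=\sum_i2^{-i}P_i$, and define
$$
\mathsf C=\{f\in L^2(\mu):\ \bar\ell(A)\le f\le1\ \ \mu\text{-a.s. for some }A\in\mathcal A_t\}.
$$
This set is nonempty and bounded. It is convex by Lemma 1(i). It is norm closed by Lemma 1(ii), since an $L^2$-convergent sequence has an almost surely convergent subsequence. Hence $\mathsf C$ is weakly compact.

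The affine functions $F_i(f)=\mathbb E_{P_i}f-r_t(P_i)$ are weakly continuous, because $dP_i/d\mu\le2^i$. For every finite mixture $Q$ of the $P_i$, we have $\min_{f\in\mathsf C}\mathbb E_Qf=r_t(Q)$. The minimax theorem therefore gives $f\in\mathsf C$ with $F_i(f)\le J_t(\mathcal Z)$ for all $i$.

Let $A\in\mathcal A_t$ satisfy $\bar\ell(A)\le f$ $\mu$-almost surely. Then $\Delta_t(A,P_i)\le J_t(\mathcal Z)$ for all $i$. By (1), the function $P\mapsto\Delta_t(A,P)$ is continuous, so this bound holds on all of $\mathcal Z$. Choosing such a rule for each $t$ gives the learner. The criterion for learnability follows from the equivalence stated after Definition 1. ∎

### B.6 Proof of Proposition 3

Write $\mathcal Z=\{P_1,\dots,P_N\}$, and let $\mu$ be the average of these laws. Put $p_i=dP_i/d\mu$ and $p_{i,t}=\mathbb E_\mu[p_i\mid Z_{\le t}]$. These densities are bounded by $N$, so martingale convergence gives $\alpha_t\to\alpha_\infty$.

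Let $q_i=p_i/p_{i,t}$, with $q_i=1$ where $p_{i,t}=0$. Define $c_{ij}=\mathbb E_\mu[\sqrt{q_iq_j}\mid Z_{\le t}]\le1$. Then
$$
\alpha_t(P_i,P_j)-\alpha_\infty(P_i,P_j)=\mathbb E_\mu\big[\sqrt{p_{i,t}p_{j,t}}\,(1-c_{ij})\big].\tag{11}
$$

Theorem 3, applied to $\{P_j\}$, gives a rule $A^j\in\mathcal A_t$ that attains the Bayes risk under $P_j$. Use the rule $A^{\hat\jmath}$, where $\hat\jmath$ is the least index maximizing $p_{j,t}$.

On the event $\{\hat\jmath=j\}$ we have $p_{j,t}>0$. Optimality of $A^j$ therefore gives $\mathbb E_\mu[q_j(\bar\ell(A^j)-\bar\ell(A^i))\mid Z_{\le t}]\le0$ there. So on this event, the conditional excess risk under $P_i$ is
$$
\mathbb E_\mu\big[q_i(\bar\ell(A^j)-\bar\ell(A^i))\mid Z_{\le t}\big]\le\mathbb E_\mu\big[|q_i-q_j|\mid Z_{\le t}\big]\le\sqrt{8(1-c_{ij})}.
$$
The last step is the Cauchy–Schwarz inequality. On the same event, $p_{i,t}\le\sqrt{p_{i,t}p_{j,t}}$. Jensen's inequality and (11) now give
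$$
\Delta_t(A^{\hat\jmath},P_i)^2\le8\,\mathbb E_{P_i}[1-c_{i\hat\jmath}]\le8\sum_j\big(\alpha_t(P_i,P_j)-\alpha_\infty(P_i,P_j)\big).
$$
Since $J_t(\mathcal Z)\le\max_i\Delta_t(A^{\hat\jmath},P_i)$, the proposition follows. ∎

### B.7 Proof of Proposition 4

The construction uses the standard almost disjoint family of branches of the binary tree. Enumerate the finite binary strings as $\sigma_1,\sigma_2,\dots$. Assign to $\sigma_k$ the block of times $(k!,(k+1)!]$.

For $\beta\in\{0,1\}^{\mathbb N}$, define a path $z^\beta$ as follows. For each $n\ge0$, on the block assigned to the prefix $\beta_{\le n}$, the input is $1$ and the label is $\beta_{n+1}$. At all other times the input and label are $0$. We use the zero-one loss, so every Bayes risk is zero.

Two distinct branches share only finitely many prefixes. Given finitely many branches, therefore, at most one of them has input $1$ at any sufficiently late time. A single hypothesis then has zero future loss on all of them. Hence $J_t=0$ for all $t$, and Theorem 3 shows that every countable subfamily is strongly learnable.

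Now fix a hypothesis $h$. Let $M_h(\sigma)$ be a majority value of $h_s(1)$ over the block assigned to $\sigma$. If $\beta_{n+1}\ne M_h(\beta_{\le n})$, then on $z^\beta$ the hypothesis errs on at least half of the block assigned to $\beta_{\le n}$. The $k$th block makes up a fraction $k/(k+1)$ of the times up to its end.

So $\bar\ell(h)<1/2$ on $z^\beta$ forces $\beta_{n+1}=M_h(\beta_{\le n})$ for all large $n$. Such a $\beta$ is determined by a finite prefix, and there are only countably many of them.

A learner has only countably many outputs, over all times and all data. Every uncountable subfamily therefore contains a path on which its excess risk is at least $1/2$ at every time. ∎
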